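# Distributionally Robust Project Crashing with Discrete Modes: Constant Factor Approximations and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

In discrete project crashing, every activity is run in one of finitely many modes, and one seeks the cheapest choice of modes that meets a deadline. With deterministic durations, every constant approximation factor is NP-hard under the Unique Games Conjecture. We show that distributional ambiguity removes this barrier. Let each mode specify a mean and a standard deviation, both nonincreasing in the cost, and let the deadline apply to the worst-case expected makespan with no correlation information. Suppose that no mean can be lowered by more than $K$ standard deviations and that no standard deviation falls below a fraction $\beta\in[0,1]$ of its initial value. We obtain the ratio $2(1+K)/(1+\beta)+\epsilon$ in polynomial time on every network. If the activities whose means can be lowered have their standard deviations and crashing ranges on a common scale, the ratio improves to $2/(1+\beta)+\epsilon$. Under the Unique Games Conjecture, $2/(1+\beta)$ is the exact threshold for every rational $\beta<1$. In this regime, crashing the means admits a polynomial time approximation scheme, while crashing the standard deviations has threshold two. A constant ratio also holds under partial correlation information, when only means are crashed and by a bounded number of residual standard deviations. Deadlines are met up to an additive tolerance that may be exponentially small.

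**Keywords:** distributionally robust optimization, project networks, discrete time-cost tradeoff, moments, approximation algorithms, local search

## 1 Introduction

A project is described by a directed acyclic network with nodes $1,\dots,n$, numbered in topological order, and a set $\mathcal A$ of $m$ arcs. The arcs are the activities, and each lies on a path from node $1$ to node $n$. For durations $\boldsymbol t$, the makespan is the length of a longest such path:

$$\max_{\boldsymbol x\in\mathcal X}\ \sum_{a\in\mathcal A}t_ax_a, \tag{1.1}$$

where $\mathcal X$ is the polytope of unit flows from $1$ to $n$.

A manager can shorten activities at a cost, which is called crashing. The available measures are often indivisible, such as adding a shift or replacing a supplier. Each activity then has a finite list of modes, and the *deadline problem* asks for the cheapest choice of modes with makespan at most $T$. Svensson [22] proved under the Unique Games Conjecture (UGC) that it is NP-hard to approximate this problem within any constant. His result holds even when all crashable activities have the same two modes.

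Ahipasaoglu, Natarajan and Shi [1] study crashing when only moments of the durations are known. Their manager controls the means and the standard deviations, and evaluates a plan by its worst-case expected makespan. They obtain polynomial time formulations when the feasible moments form a convex set. Discrete modes violate this assumption, and the resulting problem contains the deterministic deadline problem.

We show that it is nevertheless much easier than the deterministic problem, once the uncertainty in an activity is comparable to the amount by which its mean can be reduced. It then has a constant factor approximation on every network. Under a further common scale assumption, we determine the best possible constant, conditional on the UGC. This constant depends only on how far the standard deviations can be reduced.

### Notations

Bold letters denote vectors and matrices, and $\boldsymbol e_a$ is a unit vector. For node times $\boldsymbol y\in\Re^n$, the *span* of the arc $a=(i,j)$ is $s_a(\boldsymbol y)=y_j-y_i$. We write

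$$\psi(d,\sigma)=\tfrac12\Big(d+\sqrt{d^2+\sigma^2}\Big)=\max_{0\le x\le1}\Big\{dx+\sigma\sqrt{x(1-x)}\Big\},\qquad \sigma\ge0. \tag{1.2}$$

This is Scarf's bound [20]. It is jointly convex, nondecreasing in both arguments, $1$-Lipschitz in $d$ and $\frac12$-Lipschitz in $\sigma$. For $\sigma>0$ and $L=\sqrt{d^2+\sigma^2}$, the maximizer is $x=\partial\psi/\partial d=\psi/L$, and $x(1-x)=\sigma^2/(4L^2)$.

## 2 Literature Review

### 2.1 Discrete Project Crashing

Kelley [12] and Fulkerson [7] solved the crashing problem with linear costs by network flow methods. De et al. [6] proved that the discrete problem is strongly NP-hard, and Grigoriev and Woeginger [8] gave an approximation preserving reduction from vertex cover.

The closest positive results depend on the instance or relax the deadline. Skutella [21] obtained the ratio $\ell$ when all durations lie in $\{0,\dots,\ell\}$, and a constant ratio when the deadline may be exceeded by a constant factor. Daboul, Held and Vygen [5] obtained the ratio $d/2$ for networks of depth $d$, and showed under the UGC that $(d+2)/4$ cannot be beaten. Discrete crashing under uncertainty has been addressed by stochastic branch and bound [9] and by robust optimization [10]. We know of no earlier constant factor guarantee for it on general networks.

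### 2.2 Distributionally Robust Project Crashing

Worst-case expected makespans under marginal information go back to Meilijson and Nádas [15]. Bounds from marginal moments were developed in [4, 17], and Li et al. [14] allowed known covariances among the arcs leaving a node. The authors of [1] optimize these bounds over convex sets of moments. Their experiments indicate that ambiguity shifts investment from the means to the standard deviations.

In this paper, we start from their formulas and pass to discrete modes. We use several established devices:

- partial enumeration [19];
- Lagrangian guarantees that preserve the multiplier [11], with the multiplier moved in small steps as in [2];
- shifting [3];
- the level set decomposition of convex functions of differences [16].

Our hardness proof uses the vertex deletion theorem of [22] and adapts the time windows in its scheduling reduction.

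The new algorithmic argument has two parts. Ambiguity makes the inexpensive modes almost convex. The expensive modes interact only locally, up to an error that their cost pays for.

## 3 Model, Formulations and Main Results

### 3.1 Model

Activity $a$ has modes $k=0,\dots,r_a$, with rational costs, means and standard deviations satisfying

$$0=c_{a0}\le\dots\le c_{ar_a},\qquad \mu_{a0}\ge\dots\ge\mu_{ar_a}\ge0,\qquad \sigma_{a0}\ge\dots\ge\sigma_{ar_a}\ge0 .$$

An activity with a single mode is called fixed, and it may be deterministic. A *plan* $\pi$ selects a mode $\pi_a$ for every activity, at total cost $c(\pi)$. Let $Z(\pi)$ be the supremum of the expected makespan over all joint distributions on $\Re^m$ with the selected means and standard deviations. As in [1], no support constraint is imposed. We consider feasible instances of

$$\mathrm{OPT}=\min\{c(\pi):\ Z(\pi)\le T\}. \tag{3.1}$$

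Since $Z(\pi)$ is generally irrational, a tolerance $\delta>0$ is part of the input. A *$\gamma$-approximation* returns a plan with $c(\pi)\le\gamma\,\mathrm{OPT}$ and $Z(\pi)\le T+\delta$, in time polynomial in the input length and $\log(1/\delta)$. Conic programs are solved, and their values compared, with errors far below the tolerances and thresholds used here. We suppress these errors.

We use three assumptions.

**(A)** $\sigma_{ar_a}\ge\beta\sigma_{a0}$ for all $a$. The value $\beta=0$ imposes no restriction, and $\beta=1$ means that only means are crashed. We put $\alpha_0=2/(1+\beta)$.

**(B)** $\mu_{ak}-\mu_{ar_a}\le K\sigma_{ak}$ for all $a$ and $k$. This holds if the crashable activities have coefficient of variation at least $1/K$ in every mode.

**(C)** There is a unit $u>0$ such that every activity with $\mu_{a0}>\mu_{ar_a}$ satisfies $\mu_{a0}-\mu_{ar_a}\le\kappa u$ and $\sigma_{a0}\le\kappa u$, and has $\sigma_{ak}\ge u$ in each mode with $\mu_{ak}>\mu_{ar_a}$.

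Assumption (C) is the common scale assumption, and it implies (B) with $K=\kappa$. None of the assumptions restricts the network, the costs or the fixed activities.

### 3.2 Existing Formulations

Equations (3.7) and (3.8) of [1], which follow [17], give

$$Z(\pi)=\max_{\boldsymbol x\in\mathcal X}\sum_a\Big(\mu_{a\pi_a}x_a+\sigma_{a\pi_a}\sqrt{x_a(1-x_a)}\Big). \tag{3.2}$$

Put $\psi_{ak}(s)=\psi(\mu_{ak}-s,\sigma_{ak})$. The dual formulation [1, (3.11)] then reads

$$Z(\pi)=\inf_{\boldsymbol y}\zeta(\pi,\boldsymbol y),\qquad \zeta(\pi,\boldsymbol y)=y_n-y_1+\sum_a\psi_{a\pi_a}(s_a(\boldsymbol y)). \tag{3.3}$$

Under *partial correlation information*, the arcs leaving each node $i$ have a known positive definite correlation matrix $\boldsymbol\rho_i$, and hence a known covariance matrix $\boldsymbol\Sigma_i$. Let $\boldsymbol x_i$ be the vector of flows on these arcs and let $S(\boldsymbol x_i)=\mathrm{Diag}(\boldsymbol x_i)-\boldsymbol x_i\boldsymbol x_i^T$. By [1, Proposition 2], the worst-case expected makespan is

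$$Z(\boldsymbol\mu)=\max_{\boldsymbol x\in\mathcal X}\ \boldsymbol\mu^T\boldsymbol x+\sum_i\mathrm{trace}\Big(\big(\boldsymbol\Sigma_i^{1/2}S(\boldsymbol x_i)\boldsymbol\Sigma_i^{1/2}\big)^{1/2}\Big). \tag{3.4}$$

The objective is concave, and the value is computable by semidefinite programming. For an arc $a$ leaving $i$, let $\varsigma_a=\sigma_a/\sqrt{(\boldsymbol\rho_i^{-1})_{aa}}$. This is its *residual standard deviation* after linear regression on the other standardized durations at $i$.

### 3.3 New Results

Throughout, $\epsilon>0$ is fixed. All results except Theorem 3 concern the model with no correlation information.

**Theorem 1.** *Under (A) and (B), problem (3.1) has a $\big(\frac{2(1+K)}{1+\beta}+\epsilon\big)$-approximation.*

**Theorem 2.** *Under (A) and (C) with $\kappa$ fixed, problem (3.1) has a $\big(\frac{2}{1+\beta}+\epsilon\big)$-approximation. The exponent of its running time is polynomial in $\kappa/\epsilon$. For $\beta=1$, this is a polynomial time approximation scheme.*

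**Theorem 3.** *Consider partial correlation information, and suppose that only means are crashed. If $\mu_{a0}-\mu_{ar_a}\le K\varsigma_a$ for all $a$, with $K$ fixed, then problem (3.1) has a $\big((1+K)^3+\epsilon\big)$-approximation.*

**Theorem 4.** *Assume the UGC and fix a rational $\beta\in[0,1)$. Under (A), it is NP-hard to approximate (3.1) within $\frac2{1+\beta}-\epsilon$. This holds even if no mean can be changed, every activity has at most two modes, and all positive costs are one.*

The instances of Theorem 4 satisfy (B) with $K=0$ and satisfy (C) vacuously. Theorems 2 and 4 therefore identify the threshold. For $\beta=1$, exact optimization remains NP-hard, because a single path encodes the knapsack problem.

The theorems also apply to the budget form of crashing used in [1]. Bisection on $T$ turns a $\gamma$-approximation into a plan of cost at most $\gamma B$ whose worst-case expected makespan is, up to $\delta$, no larger than the optimum for budget $B$.

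## 4 Algorithms for Discrete Project Crashing

### 4.1 Rounding a Mixture of Modes

Fix an activity and a span $s$, and drop the index $a$. For modes $p<q$ and $\theta\in[0,1]$, define

$$\Delta=\mu_p-\mu_q,\qquad d(\theta)=\mu_p-\theta\Delta-s,\qquad \sigma(\theta)=(1-\theta)\sigma_p+\theta\sigma_q,$$

$$G(\theta)=\psi(d(\theta),\sigma(\theta)),\qquad L(\theta)=\sqrt{d(\theta)^2+\sigma(\theta)^2}.$$

The function $G$ is convex and nonincreasing. The first lemma limits how much of its total decrease a small $\theta$ can obtain.

**Lemma 1.** *Under (A), if $\sigma_p>0$ and $0<\theta<1$, then*

$$G(0)-G(\theta)\le\theta\,\alpha_0\Big(1+\frac{\Delta}{\max\{L(\theta),\sigma_p\}}\Big)\big(G(0)-G(1)\big).$$

*Proof.* Put $\bar G=G-d$, so that $G+\bar G=L$ and $G\bar G=\sigma^2/4$. Subtracting the last identity at $\theta$ from that at $0$ gives

$$\big(G(0)-G(\theta)\big)\big(G(0)+\bar G(\theta)\big)=\theta\Big[\Delta G(0)+\tfrac14(\sigma_p-\sigma_q)(\sigma_p+\sigma(\theta))\Big]. \tag{4.1}$$

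Since $2\sigma_p\le\alpha_0(\sigma_p+\sigma_q)$, the bracket is at most $\alpha_0$ times its value at $\theta=1$. Also,

$$\bar G(1)\le\bar G(\theta)+\Delta,\qquad G(0)+\bar G(\theta)\ge L(\theta).$$

Comparing (4.1) at $\theta$ and at $1$ proves the bound with $L(\theta)$ in the denominator.

By convexity, $(G(0)-G(\theta))/\theta$ is at most its limit as $\theta\downarrow0$. Since $L(0)\ge\sigma_p$, the bound with $\sigma_p$ follows. □

A *mixture* $\boldsymbol\theta$ is a probability vector on modes. It has mean $\mu_{\boldsymbol\theta}=\sum_k\theta_k\mu_k$, and $\sigma_{\boldsymbol\theta}$ and $c_{\boldsymbol\theta}$ are defined in the same way. Given a set $J$ of modes, a price $\lambda\ge0$ and a factor $\alpha\ge1$, let

$$h_J(s)=\min_{\boldsymbol\theta\text{ on }J}\ \psi(\mu_{\boldsymbol\theta}-s,\sigma_{\boldsymbol\theta})+\alpha\lambda c_{\boldsymbol\theta}. \tag{4.2}$$

This function is convex, nonincreasing and second-order cone representable.

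**Lemma 2.** *Assume (A). Then $h_J(s)\ge\min_{k\in J}\{\psi_k(s)+\lambda c_k\}$ for all $s$ in each of the following cases.*

*(a) The activity satisfies (B), and $\alpha\ge\alpha_0(1+K)$.*

*(b) The activity satisfies (C) with $u=1$, $\alpha=\alpha_0(1+\epsilon)$ with $\epsilon\le\frac12$, and $\lambda c_k\le\eta:=\epsilon^4/(64\kappa)$ for all $k\in J$.*

*Proof.* By (1.2) and the minimax theorem,

$$h_J(s)=\max_{0\le x\le1}\ \min_{k\in J}\Big\{(\mu_k-s)x+\sigma_k\sqrt{x(1-x)}+\alpha\lambda c_k\Big\}.$$

Thus $h_J$ is the biconjugate, and hence the convex envelope, of $\min_{k\in J}(\psi_k+\alpha\lambda c_k)$. On the real line, a convex envelope is an infimum over combinations of two points [18, Corollary 17.1.5]. By the joint convexity of $\psi$, it therefore suffices to consider mixtures of two modes $p<q$.

Write $c(\theta)=(1-\theta)c_p+\theta c_q$, and let $\theta$ minimize $G(\theta)+\alpha\lambda c(\theta)$ on $[0,1]$. If $\theta=0$ or $G$ is constant, mode $p$ proves the claim. If $\theta\ge1/\alpha$, mode $q$ does, because $G(\theta)\ge G(1)$ and $\alpha c(\theta)\ge c_q$.

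In the remaining case $0<\theta<1/\alpha$ and $\sigma_p>0$. We show that

$$G(0)-G(\theta)\le\alpha\theta\,(G(0)-G(1)). \tag{4.3}$$

In case (a), or if $\Delta=0$, this follows from Lemma 1. In case (b) with $\Delta>0$, we have $\sigma_p\ge1$, so $\sigma(\theta)\ge1-1/\alpha\ge\epsilon/2$. Let $x$ be the maximizer in (1.2) at $(d(\theta),\sigma(\theta))$. Optimality of $\theta$ gives

$$\Delta x\le-G'(\theta)=\alpha\lambda(c_q-c_p)\le4\eta .$$

Since $\Delta\le\kappa$,

$$\frac{\Delta}{L(\theta)}\le\frac{2\Delta\sqrt x}{\sigma(\theta)}\le\frac4\epsilon\sqrt{4\kappa\eta}=\epsilon,$$

and Lemma 1 again gives (4.3).

Finally, (4.3) implies

$$G(\theta)+\alpha\lambda c(\theta)\ge(1-\alpha\theta)\big(G(0)+\lambda c_p\big)+\alpha\theta\big(G(1)+\lambda c_q\big).$$

The right side is a convex combination of the values of modes $p$ and $q$. □

### 4.2 Meeting the Deadline

All our algorithms begin with partial enumeration. Given a constant $\epsilon'>0$, guess the $\lceil1/\epsilon'\rceil$ activities on which an optimal plan spends most, together with their modes. Fix these activities, at total cost $C_0$. From the others, delete all modes that cost more than the cheapest guessed mode.

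For the correct guess, the remaining instance inherits our assumptions. Its optimal cost $C$ and its largest mode cost $c_{\max}$ satisfy

$$C=\mathrm{OPT}-C_0,\qquad c_{\max}\le\epsilon'\,\mathrm{OPT}. \tag{4.4}$$

We analyze this guess and assume $c_{\max}>0$, since otherwise the last modes are optimal. Runs for other guesses are stopped at the same iteration limits, and the cheapest plan that meets the deadline is returned.

Define

$$\Phi_\lambda(\boldsymbol y)=\min_\pi\ \zeta(\pi,\boldsymbol y)+\lambda c(\pi).$$

A minimizing plan is found one arc at a time. Call $(\lambda,\boldsymbol y)$ *late* if this plan has $\zeta(\pi,\boldsymbol y)>T+\delta/2$, and *on time* otherwise. Let $\lambda_0$ be a price whose product with every positive cost exceeds $\max_a(\mu_{a0}+\sigma_{a0})$. At this price the minimizing plan has cost zero.

**Lemma 3.** *Suppose that a given segment joins a late point to an on-time point, and that*

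$$\Phi_\lambda(\boldsymbol y)\le T+\delta/4+\lambda\Gamma$$

*along it. Then a plan with $Z(\pi)\le T+\delta$ and $c(\pi)\le\Gamma+c_{\max}$ can be found in polynomial time.*

*Proof.* Bisection gives a late point $(\lambda,\boldsymbol y)$ and an on-time point $(\lambda',\boldsymbol y')$ with minimizing plans $\pi$ and $\pi'$. Since each $\psi_{ak}$ is $1$-Lipschitz, polynomially many steps ensure that

$$|(y_n-y_1)-(y_n'-y_1')|+\sum_a\max_k\Big(|\psi_{ak}(s_a(\boldsymbol y))-\psi_{ak}(s_a(\boldsymbol y'))|+|\lambda-\lambda'|c_{ak}\Big)\le\delta/8 .$$

Change $\pi$ into $\pi'$ one activity at a time. Both plans minimize arc by arc, so every plan $\omega$ in this sequence satisfies

$$\zeta(\omega,\boldsymbol y)+\lambda c(\omega)\le\Phi_\lambda(\boldsymbol y)+\delta/4\le T+\delta/2+\lambda\Gamma .$$

Hence $c(\omega)\le\Gamma$ whenever $\zeta(\omega,\boldsymbol y)>T+\delta/2$.

The last plan has $\zeta(\pi',\boldsymbol y)\le T+\delta$. Take the first plan with this property. Either it is $\pi$, which costs at most $\Gamma$, or its predecessor costs at most $\Gamma$. □

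*Proof of Theorem 1.* Enumerate with $\epsilon'=\epsilon$. Over mixtures and node times, solve the second-order cone program

$$\min\ \sum_ac_{\boldsymbol\theta_a}\quad\text{s.t.}\quad y_n-y_1+\sum_a\psi\big(\mu_{\boldsymbol\theta_a}-s_a(\boldsymbol y),\sigma_{\boldsymbol\theta_a}\big)\le T+\delta/4 .$$

By (3.3), its value is at most $C$. Put $\alpha=\alpha_0(1+K)$. Lemma 2(a) shows that the resulting $\boldsymbol y$ satisfies

$$\Phi_\lambda(\boldsymbol y)\le T+\delta/4+\alpha\lambda C\qquad\text{for all }\lambda\ge0 .$$

In particular, $(0,\boldsymbol y)$ is on time. If $(\lambda_0,\boldsymbol y)$ is also on time, its plan costs nothing. Otherwise apply Lemma 3 to the segment between these points. The total cost is at most $C_0+\alpha C+c_{\max}\le(\alpha+\epsilon)\mathrm{OPT}$. □

### 4.3 Attaining the Threshold

We now assume (C). If no mean can be lowered, Theorem 1 applies with $K=0$. Otherwise scale time so that $u=1$, and note that $\kappa\ge1$. For $\epsilon\le\frac12$, set

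$$\alpha=\alpha_0(1+\epsilon),\quad \eta=\frac{\epsilon^4}{64\kappa},\quad \tau=\frac{\epsilon^2\eta}{3},\quad t=\Big\lceil\frac{48\kappa^3}{\tau^3}\Big\rceil,\quad \epsilon'=\frac{\epsilon\eta}{4\kappa t}.$$

Place a deterministic arc of length zero before and after every crashable arc. This does not change $Z$. It lets us number the nodes topologically so that the two ends of each crashable arc are consecutive.

At price $\lambda$, call a mode *cheap* if $\lambda c_{ak}\le\eta$, or if all modes of its activity have the same mean. We give each activity a list of *options*, each a convex nonincreasing function of the span:

- Option $0$ is $h_{a0}=h_J$ from (4.2), where $J$ is the set of cheap modes.
- Each mode $k$ that is not cheap and has $\alpha\lambda c_{ak}\le2\kappa$ gives an option $h_{ak}=\psi_{ak}+\alpha\lambda c_{ak}$.

On an activity whose mean can be lowered, $0\le\psi_{a0}-\psi_{ar_a}\le\frac32\kappa$. This has two consequences. First, any two options of an activity differ by at most $4\kappa$ at every span. Second, $h_{a0}\le\psi_{ak}+\alpha\lambda c_{ak}$ for every mode $k$ that has no option of its own.

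A *configuration* $o$ selects one option for each activity. Let $N(o)$ be the number of nonzero options in it, and define

$$W(o,\boldsymbol y)=y_n-y_1+\sum_ah_{ao_a}(s_a(\boldsymbol y)),\qquad F(o)=\inf_{\boldsymbol y}W(o,\boldsymbol y).$$

Computing $F(o)$ is a second-order cone program. We apply Lemma 2 to option $0$, using part (a) with $K=0$ for activities of constant mean. For the nonzero options we use $(\alpha-1)\lambda c_{ak}\ge\epsilon\eta$. This gives

$$\Phi_\lambda(\boldsymbol y)\le W(o,\boldsymbol y)-\epsilon\eta N(o). \tag{4.5}$$

Call $o$ *locally optimal* if no change of at most $t$ options lowers $F$ by more than $\tau$. The next lemma is the main step.

**Lemma 4.** *If $o$ is locally optimal and $o^*$ differs from it on a set $D$ of activities, then $F(o)\le F(o^*)+3\tau|D|$.*

*Proof.* See Appendix. □

---

**Algorithm 1: Local search with a decreasing price**

**Input:** An instance after partial enumeration.
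**Output:** A plan that meets the deadline.

1. Set $\lambda\leftarrow\lambda_0$, increased if necessary so that only option $0$ exists. Let $o$ select option $0$ everywhere.
2. Compute $\boldsymbol y$ with $W(o,\boldsymbol y)\le F(o)+\delta/4$.
3. If $o$ is not locally optimal, make an improving change of at most $t$ options and go to Step 2.
4. If $(\lambda,\boldsymbol y)$ is late, set $\lambda\leftarrow\lambda/(1+\epsilon)$. Replace each selected option whose mode has become cheap by option $0$, and go to Step 2.
5. If the price was never lowered, return the minimizing plan. Otherwise join the successive values of $(\lambda,\boldsymbol y)$ by segments, and apply Lemma 3 to a segment from a late point to an on-time point.

---

*Proof of Theorem 2.* If the price is never lowered, the returned plan costs nothing. Otherwise consider a visit to Step 4 at which the point is late, and put $X=F(o)-T$. By (4.5),

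$$X>\epsilon\eta N(o)+\delta/4 .$$

Form $o^*$ from an optimal plan by selecting option $0$ wherever its mode has no option of its own. Then $F(o^*)\le T+\alpha\lambda C$ and $\eta N(o^*)\le\lambda C$. Lemma 4, with $|D|\le N(o)+N(o^*)$, gives $X\le\alpha\lambda C+\epsilon^2\lambda C+\epsilon X$. Therefore

$$\delta/4<F(o)-T\le\gamma\lambda C,\qquad\text{where }\gamma=\frac{\alpha+\epsilon^2}{1-\epsilon}. \tag{4.6}$$

We claim that every segment of the path satisfies the hypothesis of Lemma 3 with

$$\Gamma=(1+\epsilon)\gamma C+\epsilon\,\mathrm{OPT}.$$

There are three kinds of segments.

*The price is lowered.* The function $\Phi_\lambda(\boldsymbol y)$ is nondecreasing in $\lambda$, and the price falls by the factor $1+\epsilon$. The claim follows from (4.5) and (4.6).

*The times are recomputed after a price change.* Step 4 does not increase any selected function. At the new price, $W(o,\cdot)\le T+\delta/4+(1+\epsilon)\gamma\lambda C$ holds at both ends of the segment. It holds between them by convexity, and (4.5) applies.

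*The times are recomputed after a change from $o$ to $o'$.* Since $F$ decreases while the price is fixed, $F(o)\le T+(1+\epsilon)\gamma\lambda C$. The change raises $W$ at the old times by at most $4\kappa t$. By convexity,

$$W(o',\cdot)\le F(o)+\delta/4+4\kappa t$$

along the segment. A change is possible only if some mode is not cheap, so $\lambda c_{\max}>\eta$. By (4.4), $4\kappa t\le\epsilon\lambda\,\mathrm{OPT}$, and (4.5) applies again.

This proves the claim. The path begins late and ends on time, so Step 5 finds a suitable segment. The total cost is at most

$$C_0+\Gamma+c_{\max}\le(\alpha_0+O(\epsilon))\,\mathrm{OPT}.$$

By (4.6) and $C\le mc_{\max}$, only polynomially many prices are used. At a fixed price, all values of $F$ lie in an interval of length $4\kappa m$, so there are at most $4\kappa m/\tau$ improving changes. Both $t$ and $1/\epsilon'$ are polynomial in $\kappa/\epsilon$. Rescaling $\epsilon$ completes the proof. □

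### 4.4 Partial Correlation Information

With partial correlation information, the dual no longer separates over arcs. However, the effect of changing one mean is still comparable to its first order estimate.

**Lemma 5.** *Let $\boldsymbol x$ be optimal in (3.4), and let $0\le v\le K\varsigma_a$. Then*

$$Z(\boldsymbol\mu-v\boldsymbol e_a)\le Z(\boldsymbol\mu)-\frac{vx_a}{1+K},\qquad Z(\boldsymbol\mu+v\boldsymbol e_a)\le Z(\boldsymbol\mu)+(1+K)^2vx_a .$$

*Proof.* See Appendix. □

*Proof of Theorem 3.* Enumerate with $\epsilon'=\epsilon$. Start at price $\lambda_0$ with the last free mode of every activity, and repeat the following step while $Z(\pi)>T+\delta/2$. If changing the mode of one activity lowers $Z+\lambda c$ by more than $\vartheta=\lambda c_{\max}/m$, make that change. Otherwise divide $\lambda$ by $1+\epsilon$. No change is made at the price $\lambda_0$.

Suppose that no improving change exists, and let $\boldsymbol x$ be optimal in (3.4) for $\pi$. Fix an activity with current mode $p$, and let $q$ be its mode in an optimal plan. Lemma 5 gives

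$$(\mu_{ap}-\mu_{aq})x_a\le(1+K)\big(\lambda(c_{aq}-c_{ap})+\vartheta\big)\qquad\text{if }q>p,$$

$$(1+K)^2(\mu_{aq}-\mu_{ap})x_a\ge\lambda(c_{ap}-c_{aq})-\vartheta\qquad\text{if }q<p.$$

In both cases, and also when $q=p$,

$$(\mu_{aq}-\mu_{ap})x_a\ge\frac{\lambda c_{ap}}{(1+K)^2}-(1+K)(\lambda c_{aq}+\vartheta).$$

Use $\boldsymbol x$ in (3.4) for the optimal plan, and sum over the activities. This yields

$$T\ge Z(\pi)+\frac{\lambda c(\pi)}{(1+K)^2}-(1+K)\lambda(C+c_{\max}).$$

Since $Z(\pi)>T$, it follows that $Z(\pi)-T+\lambda c(\pi)\le(1+K)^3\lambda(C+c_{\max})$.

Changes of mode only lower the left side. After the first price reduction, every plan visited therefore satisfies, at the current price,

$$Z(\pi)-T+\lambda c(\pi)\le(1+\epsilon)(1+K)^3\lambda(C+c_{\max}). \tag{4.7}$$

Each plan before the last has $Z(\pi)>T$, so it costs at most $(1+\epsilon)(1+K)^3(C+c_{\max})$. The last plan costs at most $c_{\max}$ more.

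Until termination, the left side of (4.7) exceeds $\delta/2$. Hence there are $O((1+K)^3m^2)$ changes per price and polynomially many prices. Adding $C_0$ and rescaling $\epsilon$ proves the theorem. □

## 5 Hardness of Crashing the Standard Deviations

We use the following theorem, in which the length of a path is its number of vertices.

**Proposition 1** (Svensson [22, Theorem 1.1 and the remark after it]). *Assume the UGC. For every integer $k\ge2$ and every $\nu>0$, it is NP-hard to distinguish the following cases for an acyclic digraph with $N$ vertices.*

*(Yes) Deleting some set of at most $(1/k+\nu)N$ vertices leaves no path of length $k$.*

*(No) Every induced subgraph with at least $\nu N$ vertices has a path of length at least $N^{1-\nu}$.*

*Proof of Theorem 4.* Take $k$ large and $\nu=1/k^2$. We may assume that $N\ge k^4$ and that the vertices $1,\dots,N$ are topologically ordered. Put $b=1-\beta$ and $T_0=2N+3$.

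*Construction.* For every vertex $v$, create an activity $(v^-,v^+)$ of mean $1$. Its standard deviation is $1/N$ at no cost, or $\beta/N$ at cost one. Add the following deterministic arcs.

| Arc | Length |
|---|---|
| source to sink | $T_0$ |
| source to $v^-$ | $2v$ |
| $v^+$ to sink | $T_0-2v-2-b$ |
| $w^+$ to $v^-$, for each edge $(w,v)$ | $2(v-w-1)$ |

The network is acyclic, and all lengths are nonnegative. Set

$$T=T_0+\frac1{4N}\Big(1-\frac{2b}k+\frac2{k^2}\Big),\qquad \delta=\frac1{4Nk^2}.$$

We will use the times $0$ at the source, $T_0$ at the sink, $2v+e_v^-$ at $v^-$, and $2v+2+e_v^+$ at $v^+$. The deterministic arcs contribute nothing to $\zeta$, provided that all offsets $e_v^\pm$ lie in $[0,b]$ and $e_v^-\ge e_w^+$ for each edge $(w,v)$.

Also, $\psi(-s,\sigma)\le\sigma^2/(4s)$ for $s>0$. With zero offsets, crashing every activity gives $Z\le T_0+\beta^2/(4N)\le T$. The instance is therefore feasible.

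*Yes case.* Enlarge the deleted set, if necessary, to a size between $N/k$ and $(1/k+1/k^2)N$. Crash its activities, and give them the offsets $e_v^-=b$ and $e_v^+=0$.

For every other vertex, let $\ell_v<k$ be the length of a longest path ending at $v$ after the deletion. Put $e_v^-=(\ell_v-1)b/k$ and $e_v^+=\ell_vb/k$. These offsets satisfy the required conditions.

The span of a crashed activity exceeds its mean by $\beta$, so it contributes at most $\beta/(4N^2)$ to $\zeta$. This also holds for $\beta=0$. Every other crashable activity contributes at most $1/(4N^2(1+b/k))$, which is the larger bound. Hence

$$4N(Z-T_0)\le\frac\beta k+\frac{1-1/k}{1+b/k}\le1-\frac{2b}k+\frac2{k^2}.$$

Thus $\mathrm{OPT}\le(1/k+1/k^2)N$.

*No case.* Suppose that a plan crashes $\varphi N$ activities. Among the crashed vertices, greedily extract disjoint paths of length $k^2$ until fewer than $N/k^2$ vertices remain. Do the same among the uncrashed vertices.

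Each extracted path defines a source to sink path in the project, of mean length $T_0-k^2-b$. Its $k^2$ crashable activities have a common standard deviation $\sigma$. Send flow $\xi=\sigma^2/4$ along it. The total flow sent is less than one, and we place the remainder on the direct arc.

In (3.2), such a path adds to the base value $T_0$ the amount

$$2k^2\xi\sqrt{1-\xi}-\xi(k^2+b)\ \ge\ k^2\xi\Big(1-\frac2{k^2}\Big).$$

Summing over the paths gives

$$4N(Z-T_0)\ge\Big(1-\frac2{k^2}\Big)\Big(1-\varphi(1-\beta^2)-\frac2{k^2}\Big)\ge1-\varphi(1-\beta^2)-\frac4{k^2}.$$

If $Z\le T+\delta$, then

$$\varphi\ge\frac{2}{(1+\beta)k}-\frac7{(1-\beta^2)k^2}.$$

As $k$ grows, the ratio between the costs in the two cases tends to $2/(1+\beta)$. □

## 6 Conclusions

A moment based model of uncertainty changes the approximability of discrete project crashing. When crashing ranges are bounded by a multiple of the standard deviations, a constant factor is attainable on every network. On a common scale, the optimal factor is $2/(1+\beta)$ under the UGC. The experiments in [1] suggest that reducing variation is especially attractive under ambiguity. Our results show that, in this regime, it is also the only obstacle to an approximation scheme.

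Two questions remain open. We have not proved Theorem 2 under (B) alone, because a long activity may have to be crashed together with unboundedly many short ones. Under partial correlation information, we treat only the crashing of means and do not determine the optimal ratio.

## Appendix

### Proof of Lemma 4

Put

$$R=\kappa^2/\tau,\qquad M=3R,\qquad H=16\kappa M/\tau .$$

Then $M\ge\kappa+2R$, $H\ge M$ and $t\ge H/\tau$.

**Step 1: An inequality for one activity.** Let $h$ and $h^*$ be two options of an activity whose mean can be lowered. For a span $s$ and numbers $e,f$ with $ef\ge0$, define

$$E=h(s+f)-h(s)+h^*(s+e)-h^*(s+e+f).$$

We claim that

$$E=0\ \text{ if }f=0,\qquad E\le8\kappa\ \text{ always},\qquad E\le\tau\ \text{ if }|e|\ge M. \tag{A.1}$$

The first statement is immediate. For the second, convexity gives $h(s+f)-h(s)\le h(s+e+f)-h(s+e)$. Hence

$$E\le(h^*-h)(s+e)-(h^*-h)(s+e+f)\le8\kappa .$$

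For the third, let $x(\cdot)$ and $x^*(\cdot)$ be the negatives of the slopes of $h$ and $h^*$. At every span, an option is touched from above by a function of the form $\psi(\mu-\cdot\,,\sigma)+\text{constant}$, with $\mu\in[\mu_{ar_a},\mu_{a0}]$ and $\sigma\le\kappa$. Its subgradients there are subgradients of that function. Therefore $0\le x\le1$, and for $v>0$,

$$x(\mu_{a0}+v)\le\frac{\kappa^2}{4v^2},\qquad 1-x(\mu_{ar_a}-v)\le\frac{\kappa^2}{4v^2}.$$

The same bounds hold for $x^*$. If $e\ge M$ and $f\ge0$, then

$$E=\int_s^{s+f}\big(x^*(v+e)-x(v)\big)\,dv\le\int_{-\infty}^{\mu_{ar_a}-R}(1-x(v))\,dv+\int_{\mu_{a0}+R}^\infty x^*(v)\,dv\le\frac{\kappa^2}{2R}\le\tau .$$

Here we used that $v\ge\mu_{ar_a}-R$ implies $v+e\ge\mu_{a0}+R$. For $e\le-M$ and $f\le0$, the same argument applies with $x$ and $x^*$ exchanged. This proves (A.1).

**Step 2: Splitting the displacement into bands.** Fix $\nu>0$. Choose $\boldsymbol y$ and $\boldsymbol y^*$ within $\nu$ of optimal for $o$ and $o^*$. Adding a constant to $\boldsymbol y^*$ changes nothing, so we may assume that all entries of $\boldsymbol z=\boldsymbol y^*-\boldsymbol y$ are at least $H$.

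Draw $U$ uniformly from $[0,H)$. For $k=0,1,\dots$, define the *band* $\boldsymbol z^k$ by

$$z_i^k=\min\{H,\max\{0,z_i-U-kH\}\}.$$

Only finitely many bands are nonzero. For each arc, the increments $s_a(\boldsymbol z^k)$ have a common sign and sum to $s_a(\boldsymbol z)$. Likewise, the differences $z_n^k-z_1^k$ sum to $z_n-z_1$.

Assign each $a\in D$ to a band in which $|s_a(\boldsymbol z^k)|$ is largest. Let $D_k$ be the set assigned to band $k$, and let $o^k$ agree with $o^*$ on $D_k$ and with $o$ elsewhere. Add together all bands with $D_k=\emptyset$ to form one *pooled* band, whose configuration is $o$. The sign and sum properties are preserved. Put

$$Q_k=W(o^k,\boldsymbol y+\boldsymbol z^k)-W(o,\boldsymbol y).$$

We show that

$$\mathbb E\sum_kQ_k\le W(o^*,\boldsymbol y^*)-W(o,\boldsymbol y)+\tau|D|. \tag{A.2}$$

For a convex function $h$ and increments $e_k$ of a common sign,

$$\sum_k\big(h(s+e_k)-h(s)\big)\le h\Big(s+\sum_ke_k\Big)-h(s). \tag{A.3}$$

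The arcs outside $D$ and the term $y_n-y_1$ therefore contribute no error to (A.2).

For $a\in D$, let $h$ and $h^*$ be its options in $o$ and $o^*$, and let $s=s_a(\boldsymbol y)$. Let $e$ be its increment in its own band and $f$ the sum of its other increments. By (A.3), its contribution to $\sum_kQ_k$ is at most

$$h^*(s+e+f)-h(s)+E .$$

There are two cases.

- If $|s_a(\boldsymbol z)|\ge2M$, the interval between the values of $\boldsymbol z$ at the ends of $a$ either contains a full band or meets at most two bands. Hence $|e|\ge M$ and $E\le\tau$.
- If $|s_a(\boldsymbol z)|<2M$, then $f\ne0$ only when a band boundary falls inside this interval. This has probability at most $2M/H$, so $\mathbb E[E]\le16\kappa M/H=\tau$.

This proves (A.2).

**Step 3: Splitting a band into local changes.** Fix $U$ and a band with $D_k\ne\emptyset$. The ends of each crashable arc are consecutive nodes. We can therefore partition the nodes into $P=\lceil|D_k|/t\rceil$ consecutive intervals so that each arc of $D_k$ lies within an interval and each interval contains at most $t$ of these arcs.

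For the $p$-th interval, let $o^{k,p}$ be obtained from $o$ by changing only the arcs of $D_k$ in that interval. Define

$$w_i^p=\begin{cases}0&\text{if $i$ precedes the interval},\\ z_i^k&\text{if $i$ lies in the interval},\\ H&\text{if $i$ follows the interval}.\end{cases}$$

We compare the $P$ changes $(o^{k,p},\boldsymbol y+\boldsymbol w^p)$ with the single change $(o^k,\boldsymbol y+\boldsymbol z^k)$, term by term.

- An arc within an interval has the increment $s_a(\boldsymbol z^k)$ in the change for that interval, and zero in the others. Its total contribution is the same.
- An arc $(i,j)$ between different intervals keeps its option and has a nonnegative increment in every change. In the change for the interval of $j$, the increment is $z_j^k\ge s_a(\boldsymbol z^k)$. Its option is nonincreasing, so its total contribution is no larger.
- The term $y_n-y_1$ contributes $\sum_p(w_n^p-w_1^p)=z_n^k-z_1^k+(P-1)H$.

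Consequently,

$$Q_k\ge\sum_{p=1}^P\big(W(o^{k,p},\boldsymbol y+\boldsymbol w^p)-W(o,\boldsymbol y)\big)-(P-1)H .$$

By local optimality, each summand is at least $-\tau-\nu$. Moreover, $P\le|D_k|$ and $(P-1)H\le|D_k|H/t\le\tau|D_k|$. Hence

$$Q_k\ge-(2\tau+\nu)|D_k|.$$

The pooled band has $Q_k\ge-\nu$. Combining these bounds with (A.2) and letting $\nu\downarrow0$ gives $F(o)\le F(o^*)+3\tau|D|$. □

### Proof of Lemma 5

We may assume that $\varsigma=\varsigma_a>0$. Let $a$ leave node $i$, and let $f(\boldsymbol x_i)$ be the trace term of that node in (3.4). We first show that

$$f(\boldsymbol x_i)-\varsigma\sqrt{x_a(1-x_a)}\quad\text{is concave}. \tag{A.4}$$

By the definition of $\varsigma$, we have $\boldsymbol\Sigma_i-\varsigma^2\boldsymbol e_a\boldsymbol e_a^T\succeq0$. Hence $\boldsymbol\Sigma_i=\boldsymbol V\boldsymbol V^T$ for a matrix $\boldsymbol V$ whose first column is $\varsigma\boldsymbol e_a$. For $r>0$, put

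$$\boldsymbol B_r=\boldsymbol I+r^{-2}\boldsymbol V^TS(\boldsymbol x_i)\boldsymbol V .$$

The matrices $\boldsymbol V^TS(\boldsymbol x_i)\boldsymbol V$ and $\boldsymbol\Sigma_i^{1/2}S(\boldsymbol x_i)\boldsymbol\Sigma_i^{1/2}$ have the same nonzero eigenvalues. Since $\int_0^\infty\log(1+b/r^2)\,dr=\pi\sqrt b$ for $b\ge0$,

$$f(\boldsymbol x_i)=\frac1\pi\int_0^\infty\log\det\boldsymbol B_r\,dr .$$

The matrix $\boldsymbol B_r$ is positive definite and concave in $\boldsymbol x_i$ in the semidefinite order. Its determinant is the product of its first diagonal entry, $1+r^{-2}\varsigma^2x_a(1-x_a)$, and the determinant of the corresponding Schur complement.

The quadratic form of the Schur complement is obtained from that of $\boldsymbol B_r$ by minimizing over the first coordinate. It is therefore concave in $\boldsymbol x_i$. As $\log\det$ is increasing and concave, integration over $r$ proves (A.4).

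If $a$ lies on every path, then $x_a=1$ throughout $\mathcal X$ and the lemma is immediate. Otherwise $x_a$ ranges over $[0,1]$. Maximizing over the other coordinates and using (A.4), we obtain

$$Z(\boldsymbol\mu+v\boldsymbol e_a)=\max_{0\le\xi\le1}\Big\{v\xi+\varsigma\sqrt{\xi(1-\xi)}+g(\xi)\Big\}\qquad\text{for all real }v,$$

with $g$ finite and concave. The square root has infinite slope at both ends, so the maximizer $x_a$ for $v=0$ is interior. Choose a supergradient $w$ of $g$ at $x_a$ that satisfies the first order condition. Replacing $g$ by its tangent gives

$$Z(\boldsymbol\mu+v\boldsymbol e_a)-Z(\boldsymbol\mu)\le\psi(w+v,\varsigma)-\psi(w,\varsigma),\qquad \frac{\partial\psi}{\partial d}(w,\varsigma)=x_a. \tag{A.5}$$

It remains to estimate $\psi$. Let $0\le v\le K\varsigma$. Apply (4.1) at $\theta=1$, with $\Delta=v$ and both standard deviations equal to $\varsigma$:

$$G(0)-G(1)=\frac{vG(0)}{G(0)+\bar G(1)}. \tag{A.6}$$

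For a decrease of the mean, take $d(0)=w$, so that $x_a=G(0)/L(0)$. The denominator is at most $L(0)+v\le(1+K)L(0)$. Hence $G(0)-G(1)\ge vx_a/(1+K)$.

For an increase, take $d(1)=w$, so that $x_a=G(1)/L(1)$. Put $q=G(0)/G(1)\ge1$. The denominator is at least $L(1)$, so $G(0)-G(1)\le qvx_a$. It is also at least $2\sqrt{G(0)\bar G(1)}=\varsigma\sqrt q$. Then (A.6) gives $\sqrt q-1/\sqrt q\le K$, and therefore $q\le(1+K)^2$.

Substituting these two estimates in (A.5) completes the proof. □
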